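# A DIRECT PROOF OF CONVERSE DUALITY IN NONCONVEX VECTOR MINIMUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

The converse duality theorem of Gulati and Talaat for a Mond-Weir type dual is proved by elementary calculus under its original hypotheses: a definite Hessian of the Lagrangian, independent objective gradients and generalised convexity. An example shows that their strong duality theorem fails as stated, and a corrected form is given.

## 1. INTRODUCTION

Let $f:R^n\to R^k$ and $g:R^n\to R^m$ be differentiable. We study the problem

$$(P)\qquad \text{minimise } f(x)\ \text{ subject to } g(x)\le 0 .$$

Duals of Mond-Weir type [13] for $(P)$ were studied by Weir [15] and by Weir and Mond [16]. Gulati and Talaat [6, Theorem 3.5] showed that a weak efficient solution of the dual yields a properly efficient solution of $(P)$, provided the Lagrangian has a definite Hessian, the objective gradients are linearly independent and generalised convexity holds at that point. Their proof is the only earlier one known to us. Following the method of Craven and Mond [3], it applies a vector Fritz John theorem [2] to the dual, and then analyses seven conditions in five new groups of multipliers.

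In the present paper we prove this theorem directly. If a primal constraint is violated, we increase its multiplier and adjust the weights so that every dual objective increases. This requires one linear system and the minimum of a function on a ball. No multiplier rule, theorem of the alternative or implicit function theorem is used. Since the dual constraints are never differentiated, second derivatives are needed only for the Lagrangian and only at the given point. The complete proof consists of Lemmas 1 and 2 and Theorems 3.1 and 3.3.

The idea of following a stationary point as the multipliers vary comes from scalar converse duality for the Wolfe dual; see Hanson [7], Huard [9] and Mangasarian [10, 11]. Minimisation on a ball replaces the implicit function theorem in McShane's proof of the multiplier rule [12]. What we add is a variation that improves all $k$ objectives and preserves the Mond-Weir inequality.

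The other principal assertion of [6] is that strong duality gives a *properly* efficient dual solution. We show that this fails even for a convex problem. Under the same hypotheses, the dual solution is efficient, and it is properly efficient once the ratios of the dual weights are bounded.

## 2. PRELIMINARIES

Both $\le$ and $<$ are read componentwise. Gradients are row vectors, $\nabla f$ and $\nabla g$ are Jacobian matrices, and $e_j$ is the $j$th unit vector of $R^m$.

A feasible $\bar x$ is *weak efficient* for $(P)$ if no feasible $x$ has $f(x)<f(\bar x)$. It is *efficient* if no feasible $x$ has $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. It is *properly efficient* [5] if there is $M>0$ such that, whenever $x$ is feasible and $f_i(x)<f_i(\bar x)$, some index $l$ satisfies

$$f_i(\bar x)-f_i(x)\le M\,\big(f_l(x)-f_l(\bar x)\big).$$

This inequality forces $f_l(x)>f_l(\bar x)$, so such a point is efficient. For a maximum problem, replace $f$ by $-f$.

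A differentiable function $\theta$ is *pseudoconvex at* $y$ if $\nabla\theta(y)(x-y)\ge0$ implies $\theta(x)\ge\theta(y)$. It is *quasiconvex at* $y$ if $\theta(x)\le\theta(y)$ implies $\theta\le\theta(y)$ on the segment from $y$ to $x$, and hence $\nabla\theta(y)(x-y)\le0$.

If a function $L$ is stationary and twice differentiable at $\bar y$, with Hessian $H$, then

$$L(\bar y+z)=L(\bar y)+\tfrac12 z^THz+o(\|z\|^2). \tag{1}$$

The first lemma is of a kind familiar in perturbation analysis (compare [1, 14]).

**LEMMA 1.** *Let $L,h:R^n\to R$ be differentiable, and let (1) hold with $H$ symmetric and positive or negative definite. Put $d=-H^{-1}\nabla h(\bar y)^T$. Then for small $t>0$ the function $L+th$ has a stationary point $y_t=\bar y+td+o(t)$.*

PROOF: Changing the signs of both $L$ and $h$ if necessary, we may take $H$ positive definite. Let $z_t$ minimise $\Phi_t(z)=(L+th)(\bar y+td+tz)$ on the ball $\|z\|\le1$. Expand $L$ by (1) and $h$ to first order at $\bar y$. The remainders are uniform on the ball, so

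$$0\ge\Phi_t(z_t)-\Phi_t(0)=t^2\Big[\tfrac12 z_t^THz_t+\big(d^TH+\nabla h(\bar y)\big)z_t\Big]+o(t^2).$$

The linear term vanishes by the choice of $d$. Hence $z_t\to0$. For small $t$ the minimum is therefore interior, and $y_t=\bar y+td+tz_t$ is stationary. □

The second lemma is Geoffrion's estimate [5]. For $\lambda>0$ in $R^k$, write $M(\lambda)=\sum_r\lambda_r/\min_r\lambda_r$.

**LEMMA 2.** *Let $\lambda>0$, $\lambda^T\delta\ge0$ and $\delta_i<0$. Then the largest component $\delta_l$ of $\delta$ satisfies $-\delta_i\le M(\lambda)\delta_l$.*

PROOF: We have $0<-\lambda_i\delta_i\le\sum_{r\ne i}\lambda_r\delta_r$. Thus $\delta_l>0$, and the last sum is at most $\delta_l\sum_r\lambda_r$. □

## 3. DUALITY

The dual of $(P)$ treated in [6] is

$$(D)\qquad\text{maximise } f(y)$$

over the triples $(y,\lambda,\mu)\in R^n\times R^k\times R^m$ satisfying

$$\lambda^T\nabla f(y)+\mu^T\nabla g(y)=0, \tag{2}$$

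$$\mu^Tg(y)\ge0, \tag{3}$$

$$\lambda>0,\quad\mu\ge0. \tag{4}$$

We include weak duality [6, Theorem 3.1] with its usual proof.

**THEOREM 3.1.** (Weak Duality). *Suppose $(y,\lambda,\mu)$ satisfies (2)-(4), with $\lambda^Tf$ pseudoconvex and $\mu^Tg$ quasiconvex at $y$. Then $\lambda^Tf(x)\ge\lambda^Tf(y)$ whenever $g(x)\le0$.*

PROOF: From $\mu^Tg(x)\le0\le\mu^Tg(y)$, quasiconvexity gives $\mu^T\nabla g(y)(x-y)\le0$. By (2), $\lambda^T\nabla f(y)(x-y)\ge0$, and pseudoconvexity applies. □

The next theorem corrects [6, Theorem 3.4]. It is not used for converse duality.

**THEOREM 3.2.** (Strong Duality). *Suppose $\bar x$ is properly efficient for $(P)$ and the Kuhn-Tucker constraint qualification holds there. Then some triple $(\bar x,\bar\lambda,\bar\mu)$ is feasible for $(D)$. If the convexity hypotheses of Theorem 3.1 hold at every dual feasible point, this triple is efficient for $(D)$. It is then also properly efficient for $(D)$ with the added constraint $M(\lambda)\le c$, for each $c\ge M(\bar\lambda)$.*

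PROOF: The existence argument is Geoffrion's [5]. Let $I=\{j:g_j(\bar x)=0\}$. Suppose $\nabla f(\bar x)d\le0$ and $\nabla g_j(\bar x)d\le0$ for $j\in I$. The constraint qualification supplies a feasible arc $\bar x+td+o(t)$, $t\ge0$. Along it every objective increases by at most $o(t)$, so proper efficiency forces $\nabla f(\bar x)d=0$. By Farkas' lemma, each $-\nabla f_i(\bar x)$ is therefore a nonnegative combination of the rows of $\nabla f(\bar x)$ and the $\nabla g_j(\bar x)$, $j\in I$. Adding these $k$ relations gives (2)-(4) at $\bar x$.

Now let $(y,\lambda,\mu)$ be dual feasible with $f_i(y)>f_i(\bar x)$. Theorem 3.1 and Lemma 2, with $\delta=f(\bar x)-f(y)$, give an index $l$ such that

$$0<f_i(y)-f_i(\bar x)\le M(\lambda)\big(f_l(\bar x)-f_l(y)\big).$$

Both remaining assertions follow. □

**REMARK 1.** The bound on $M(\lambda)$ cannot be omitted. Take

$$f(x)=(x_1,x_2),\qquad g(x)=e^{-x_1}+e^{-x_2}-2,\qquad\bar x=0 .$$

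All these functions are convex. Since $g(x)\ge-x_1-x_2$, every feasible point has $x_1+x_2\ge0$, so $\bar x$ is properly efficient by Lemma 2. The constraint qualification holds: if $d_1+d_2\ge0$, the arc $x_i(t)=-\log(1-td_i)$ is feasible for small $t\ge0$ and has initial derivative $d$.

However, for every $s>0$ the triple

$$y=(s,-1),\qquad\lambda=(e^{-s},e),\qquad\mu=1$$

is feasible for $(D)$. Compared with $f(\bar x)$, it gains $s$ in the first objective and loses $1$ in the second. Thus no dual point with value $f(\bar x)$ is properly efficient.

This disproves Theorems 3.3 and 3.4 of [6]. It also disproves the Corollary there, because $(0,(1,1),1)$ is efficient for $(D)$ by the last step of the preceding proof, and both $\nabla f$ and the Hessian of the Lagrangian at this point are identity matrices. The proof of [6, Theorem 3.3] negates proper efficiency using a single dual point for all $M$, whereas the point may depend on $M$.

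We now prove the main result, which is [6, Theorem 3.5].

**THEOREM 3.3.** (Converse Duality). *Suppose $(\bar y,\bar\lambda,\bar\mu)$ is weak efficient for $(D)$, the function $L=\bar\lambda^Tf+\bar\mu^Tg$ has a positive or negative definite Hessian $H$ at $\bar y$, and the rows of $A=\nabla f(\bar y)$ are linearly independent. Then $\bar y$ is feasible for $(P)$. If also $\bar\lambda^Tf$ is pseudoconvex and $\bar\mu^Tg$ is quasiconvex at $\bar y$, then $\bar y$ is properly efficient for $(P)$.*

PROOF: Suppose $g_j(\bar y)>0$ for some $j$. Choose $p>0$ in $R^k$ with $\bar\lambda^Tp<g_j(\bar y)$. Since $H$ is definite and $A$ has independent rows, $AH^{-1}A^T$ is definite and so invertible. We can therefore choose $\alpha\in R^k$ such that

$$d=-H^{-1}\big(A^T\alpha+\nabla g_j(\bar y)^T\big)\quad\text{satisfies}\quad Ad=p .$$

Put

$$\lambda_t=\bar\lambda+t\alpha,\qquad\mu_t=\bar\mu+te_j .$$

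By Lemma 1 with $h=\alpha^Tf+g_j$, the function $\lambda_t^Tf+\mu_t^Tg=L+th$ has a stationary point $y_t=\bar y+td+o(t)$. Thus $(y_t,\lambda_t,\mu_t)$ satisfies (2) and (4) for small $t>0$. Equation (2) at $\bar y$ gives $\bar\mu^T\nabla g(\bar y)d=-\bar\lambda^Tp$. Hence, for small $t>0$,

$$\mu_t^Tg(y_t)=\bar\mu^Tg(\bar y)+t\big(g_j(\bar y)-\bar\lambda^Tp\big)+o(t)>0,$$

$$f(y_t)=f(\bar y)+tp+o(t)>f(\bar y).$$

The new triple is dual feasible and improves every objective, contrary to weak efficiency. Therefore $g(\bar y)\le0$.

Under the convexity hypotheses, Theorem 3.1 gives $\bar\lambda^T(f(x)-f(\bar y))\ge0$ for every feasible $x$. By Lemma 2, $\bar y$ is properly efficient with constant $M(\bar\lambda)$. □

**REMARK 2.** It is enough that $H$ be definite on the null space of $A$. In that case $H+\rho A^TA$ is definite for some real $\rho$ (see Debreu [4]). As in Hestenes [8], replace $L$ by

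$$L+\tfrac{\rho}{2}\|f-f(\bar y)\|^2,$$

which satisfies (1) with the matrix $H+\rho A^TA$. Choose $\alpha$, $d$ and $y_t$ using this function and this matrix. Then (2) holds at $y_t$ with the same $\mu_t$ and with

$$\lambda_t=\bar\lambda+t\alpha+\rho\big(f(y_t)-f(\bar y)\big),$$

which is positive for small $t$. The rest of the proof is unchanged.

## 4. APPLICATION

The arguments above remain valid when $x$ and $y$ are confined to an open convex set $S$, since all variations are local. They therefore cover the fractional problem of [6]:

$$(FP)\qquad\text{minimise } f(x)=\phi(x)/\psi(x)\ \text{ subject to } g(x)\le0,\ x\in S .$$

Here $\phi:S\to R^k$ and $g:S\to R^m$ are differentiable and convex, $\psi:S\to R$ is differentiable and concave, $\phi\ge0$ and $\psi>0$.

To check the convexity hypotheses, fix $\lambda>0$ and $y\in S$, and put $v=\lambda^Tf(y)\ge0$. The convex function $\theta=\lambda^T\phi-v\psi$ has $\theta(y)=0$ and $\nabla\theta(y)=\psi(y)\lambda^T\nabla f(y)$. Hence $\lambda^T\nabla f(y)(x-y)\ge0$ implies $\theta(x)\ge0$, that is, $\lambda^Tf(x)\ge v$. So $\lambda^Tf$ is pseudoconvex, while $\mu^Tg$ is convex for $\mu\ge0$.

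Consequently, every weak efficient solution of the dual of $(FP)$ that meets the Hessian and independence conditions of Theorem 3.3 gives a properly efficient solution of $(FP)$.

## REFERENCES

[1] J.F. Bonnans and A. Shapiro, *Perturbation analysis of optimization problems* (Springer, New York, 2000).

[2] B.D. Craven, 'Lagrangean conditions and quasiduality', *Bull. Austral. Math. Soc.* **16** (1977), 325-339.

[3] B.D. Craven and B. Mond, 'On converse duality in nonlinear programming', *Oper. Res.* **19** (1971), 1075-1078.

[4] G. Debreu, 'Definite and semidefinite quadratic forms', *Econometrica* **20** (1952), 295-300.

[5] A.M. Geoffrion, 'Proper efficiency and the theory of vector maximization', *J. Math. Anal. Appl.* **22** (1968), 618-630.

[6] T.R. Gulati and N. Talaat, 'Duality in nonconvex vector minimum problems', *Bull. Austral. Math. Soc.* **44** (1991).

[7] M.A. Hanson, 'A duality theorem in nonlinear programming with nonlinear constraints', *Austral. J. Statist.* **3** (1961).

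[8] M.R. Hestenes, 'Multiplier and gradient methods', *J. Optim. Theory Appl.* **4** (1969), 303-320.

[9] P. Huard, 'Dual programs', *IBM J. Res. Develop.* **6** (1962), 137-139.

[10] O.L. Mangasarian, 'Duality in nonlinear programming', *Quart. Appl. Math.* **20** (1962), 300-302; correction, **21** (1963), 252.

[11] O.L. Mangasarian, *Nonlinear programming* (McGraw-Hill, New York, 1969).

[12] E.J. McShane, 'The Lagrange multiplier rule', *Amer. Math. Monthly* **80** (1973), 922-925.

[13] B. Mond and T. Weir, 'Generalized concavity and duality', in *Generalized concavity in optimization and economics*, Editors S. Schaible and W.T. Ziemba, pp. 263-279 (Academic Press, New York, 1981).

[14] V. Spokoiny, 'Sharp bounds in perturbed smooth optimization', arXiv:2505.02002 (2025).

[15] T. Weir, 'Proper efficiency and duality for vector valued optimization problems', *J. Austral. Math. Soc., Series A* **43** (1987), 21-34.

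[16] T. Weir and B. Mond, 'Generalized convexity and duality in multiple objective programming', *Bull. Austral. Math. Soc.* **39** (1989), 287-299.
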